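# Depth of Higher-Order Graph Neural Networks for Combinatorial Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many layers a graph neural network (GNN) of any order needs to approximate the minimum vertex cover problem on graphs of maximum degree $\Delta$. The optimal approximation ratio $2$ takes $\Theta(\Delta)$ layers. Every larger constant ratio takes $\Theta(\log\Delta/\log\log\Delta)$ layers. The lower bounds hold simultaneously for the whole Weisfeiler-Lehman hierarchy, with unlimited width and global aggregation, and plain message passing attains them. A higher-order GNN doubles its receptive field in every layer, so these bounds are exponentially larger than what locality arguments can give. We also show that a port numbering removes the barrier: with this feature, a second-order GNN achieves ratio $2$ in $\log_2\Delta+O(1)$ layers.

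## 1 Introduction

Graph neural networks (GNNs) are widely used as trainable heuristics for combinatorial problems. Sato, Yamada, and Kashima [20] asked what such heuristics can guarantee. They identified message-passing GNNs with distributed local algorithms and deduced, among other results, that the best achievable ratio for the minimum vertex cover problem is $2$. The same identification gives lower bounds on depth, because $L$ layers see only to distance $L$.

The standard way to strengthen a GNN is to raise its order, that is, to keep embeddings of tuples of nodes [18, 19]. For these models the connection to local algorithms breaks down. A second-order GNN can multiply $n\times n$ matrices, so it reaches distance $2^L$ in $L$ layers. A locality argument can therefore give only the logarithm of a distributed lower bound. This leaves open whether higher-order GNNs can represent approximation algorithms with exponentially fewer layers.

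In this paper, we show that for vertex cover they cannot. At the optimal ratio, and at every larger constant ratio, raising the order saves at most a constant factor in depth. However, the saving becomes exponential once the input includes a port numbering, the feature introduced to GNNs in [20].

| Model | Layers for ratio $2$ | Layers for a constant ratio above $2$ |
|---|---|---|
| Any order, no ports | $\Theta(\Delta)$ | $\Theta(\log\Delta/\log\log\Delta)$ |
| Order two, with ports | at most $\log_2\Delta+O(1)$ | $O(\log\log\Delta)$ |

Our contributions are the following.

- We prove that ratio $2$ requires more than $(\Delta-14)/12$ layers at every order. We also give a message-passing GNN without ports that achieves it in $O(\Delta)$ layers.
- We prove that every polylogarithmic ratio requires $\Omega(\log\Delta/\log\log\Delta)$ layers at every order. This holds even for estimating the optimal value of vertex cover, matching, or dominating set.
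- We show that a port numbering lets a second-order GNN beat both bounds exponentially.

## 2 Related Work

### 2.1 Graph Neural Networks

Message-passing GNNs have the distinguishing power of color refinement [19, 22], and higher-order GNNs have that of the Weisfeiler-Lehman (WL) hierarchy [18, 19]. Their layers correspond to nested quantifiers in counting logic [7, 9]. Fürer [8] and Berkholz and Nordström [6] proved depth lower bounds for this logic. Those bounds concern distinguishing two structures with a limited number of variables, whereas we allow any number of variables.

Atserias and Dawar [3] studied which approximations of the vertex cover number are definable when depth is unrestricted. Loukas [17] proved depth-width tradeoffs for message passing. Random features [21] and embeddings derived from semidefinite programming [23] give positive approximation results.

Our proofs use a variant of the walk refinement of Lichter, Ponomarenko, and Schweitzer [15], together with Hella's bijective game [12].

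### 2.2 Distributed Local Algorithms

Kuhn, Moscibroda, and Wattenhofer [14] proved that a polylogarithmic approximation of vertex cover needs $\Omega(\log\Delta/\log\log\Delta)$ rounds. This is tight for ratio $2+\varepsilon$ [5]. For ratio exactly $2$, Åstrand and Suomela [2] gave algorithms with $O(\Delta)$ rounds with ports and $O(\Delta^2)$ rounds without them. Amiri, Siebertz, and Wawrzyniak [1] recently obtained ratio $2$ in constant time on minor-free graphs with identifiers.

The closest work to our main theorem is by Göös, Hirvonen, and Suomela [10]. They proved that a maximal fractional matching needs $\Omega(\Delta)$ rounds. Their theorem concerns local algorithms, and it does not bound vertex cover, since an algorithm need not produce a fractional matching. We borrow two of their ideas: loops represent symmetries that cannot be broken, and the weight of one edge at a saturated node cannot change alone.

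## 3 Preliminaries

### 3.1 Problem Setting

**Notation.** We write $\mathcal N(v)$ for the neighbors of $v$ and $\{\!\{\cdot\}\!\}$ for a multiset. The sizes of a minimum vertex cover and a maximum matching of $G$ are $\mathrm{vc}(G)$ and $\mathrm{mm}(G)$. Note that $\mathrm{mm}(G)\le \mathrm{vc}(G)$.

**Assumption 1 (Degrees).** Inputs belong to $\mathcal F(\Delta)$, the finite simple graphs of maximum degree at most $\Delta$. The network may depend on $\Delta$.

**Assumption 2 (Features).** Except in Section 5.3, the features are the node degrees and the pairwise distances up to a cutoff $R\ge1$. The cutoff is arbitrary and may depend on $\Delta$. The case $R=1$ is the usual adjacency input, and it suffices for our upper bounds. The *type* $\mathrm{tp}(\bar v)$ of a tuple of nodes is the matrix with entries $\min\{\mathrm{dist}(v_i,v_j),R+1\}$.

**Approximation.** A GNN *achieves ratio* $\alpha$ if, on every $G\in\mathcal F(\Delta)$, the nodes it labels $1$ form a vertex cover of size at most $\alpha\,\mathrm{vc}(G)$.

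### 3.2 Known Model Classes

**MB-GNNs and VV$_{\mathrm C}$-GNNs [20].** A layer of an MB-GNN updates a node from its own embedding and the multiset of its neighbors' embeddings. A VV$_{\mathrm C}$-GNN is also given a port numbering, which orders the edges at each node. It sees both port numbers of every incident edge, and it must succeed for every numbering.

**Order-$k$ GNNs.** Each tuple $\bar v\in V^k$ has an embedding, initialized with its type and the degrees of its nodes. A layer computes

$$z^{(t+1)}_{\bar v}=f^{(t)}\Big(z^{(t)}_{\bar v},\ \{\!\{(\mathrm{tp}(\bar v,w),\,z^{(t)}_{\bar v[1\leftarrow w]},\dots,z^{(t)}_{\bar v[k\leftarrow w]})\mid w\in V\}\!\}\Big).$$

Here $\bar v[i\leftarrow w]$ replaces the $i$-th entry by $w$, and $f^{(t)}$ is an arbitrary function. The output at $v$ is a function of the final embedding of $(v,\dots,v)$. A graph-level output is a function of the multiset of these embeddings.

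This is the folklore $k$-WL update. For every $k\ge1$ it includes MB-GNNs, global readouts, and global attention.

**Indistinguishability.** Write $(G,\bar u)\equiv_0(H,\bar v)$ if the two tuples have the same type. Write $(G,\bar u)\equiv_{q+1}(H,\bar v)$ if some bijection $h:V(G)\to V(H)$ satisfies $(G,\bar u,w)\equiv_q(H,\bar v,h(w))$ for all $w$. This is equivalence in counting logic of quantifier depth $q$, with any number of variables [12].

By induction on $L$, tuples related by $\equiv_{L+1}$ have equal embeddings after $L$ layers, whatever the order. The extra $1$ pays for the degree feature. Likewise, $G\equiv_{L+2}H$ implies equal graph-level outputs. Architectures with $s$ nested sums over nodes per layer are covered by replacing $L$ with $sL$ [9].

## 4 Higher-Order GNNs and Walk Counts

We first replace tuples by node colors. Fix a length $\ell$. For a node coloring $c$, the *star* of $v$ is

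$$\mathrm{st}\,c(v)=\big(c(v),\{\!\{c(u)\mid u\in\mathcal N(v)\}\!\}\big).$$

Let $\mathrm{wk}_j\,c(v)$ be the multiset of color sequences of all walks of length at most $j$ that start at $v$. Define

$$\kappa_0=\text{constant},\qquad \kappa_{i+1}=\mathrm{wk}_\ell\,\mathrm{st}\,\kappa_i .$$

On graphs of large girth, one layer of any order is no stronger than one round of walk counting.

**Theorem 1.** *Let $q\ge1$ and $\ell=2^qR$. Let $G$ and $H$ have girth greater than $\ell$ and equally many nodes of each $\kappa_q$-color. Then $G\equiv_qH$, and $(G,u)\equiv_q(H,v)$ whenever $\kappa_q(u)=\kappa_q(v)$.*

Proofs are given in the appendices. Walk counts see far, but they depend *linearly* on the walk counts of the neighbors. Both of our lower bounds exploit this linearity.

## 5 Depth of GNNs for Combinatorial Problems

### 5.1 The Optimal Ratio

No order-$k$ GNN achieves a ratio below $2$, because it must select all nodes of an even cycle. Our main theorem shows that a shallow GNN must select all nodes even on some graphs where fewer than half suffice.

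**Theorem 2.** *Let $q,R\ge1$ and $\Delta\ge12q+2$. There is a bipartite graph $G\in\mathcal F(\Delta)$ with sides of different sizes in which every node $u$ has a neighbor $v$ with $(G,u)\equiv_q(G,v)$.*

*Consequently, a GNN of any order that achieves ratio $2$ has more than $(\Delta-14)/12$ layers.*

To see the consequence, suppose that $L\le(\Delta-14)/12$ and take $q=L+1$. Adjacent nodes with equal outputs must both be in the cover. The GNN therefore selects every node, although the smaller side is already a cover.

The proof shows that each round of walk counting can be defeated at a cost of twelve in the degree, however long the walks are. If this were impossible, linear duality would give locally computable real edge weights that sum to one at every node. By linearity, we can give a node a prescribed neighbor and cancel its effect with an opposite neighbor. This forces the weights to be constant within each color class, which leads to a contradiction.

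The bound is tight, and neither ports nor higher order are needed to attain it.

**Theorem 3.** *An MB-GNN with $O(\Delta)$ layers achieves ratio $2$. Hence the least depth for ratio $2$ is $\Theta(\Delta)$ at every order, with constants independent of the order.*

### 5.2 Larger Ratios

The graphs of Theorem 2 force a ratio above $2$, but the margin may be very small. The next theorem gives arbitrarily large gaps.

**Theorem 4.** *For all integers $\alpha,q,R\ge1$, there are graphs $G,G'$ of maximum degree at most $(500\alpha q)^{2q+1}$, without isolated nodes, such that:*

1. *at least $2\alpha\,\mathrm{vc}(G)$ nodes $u$ of $G$ have a neighbor $v$ with $(G,u)\equiv_q(G,v)$;*
2. *$G\equiv_qG'$ and $\mathrm{mm}(G')\ge\alpha\,\mathrm{vc}(G)$.*

**Minimum Vertex Cover Problem.** By part 1, every ratio $(\log\Delta)^{O(1)}$ requires $\Omega(\log\Delta/\log\log\Delta)$ layers at every order. This also holds for fractional covers, where each of these nodes must receive at least $1/2$.

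Conversely, for fixed $\varepsilon>0$, the deterministic algorithm of Ben-Basat et al. [5] achieves ratio $2+\varepsilon$ in $O(\log\Delta/\log\log\Delta)$ rounds. It uses no identifiers, each node sends the same message on all its edges, and the state of an edge is a symmetric function of the histories of its ends. Broadcasting whole histories turns it into an MB-GNN. Thus the bound is tight.

**Maximum Matching Problem.** By part 2, both $\mathrm{mm}$ and $\mathrm{vc}$ differ by a factor of at least $\alpha$ between $G$ and $G'$. The same depth is therefore needed to estimate either value within a polylogarithmic factor.

**Minimum Dominating Set Problem.** For every ordered pair of adjacent nodes, add a new node adjacent to both. The domination number of the resulting graph is the vertex cover number of the original, and degrees at most triple. A node of the new graph is specified by two old nodes, so $\equiv_{2q}$ for the old graphs implies $\equiv_q$ for the new ones. Hence the lower bound also holds for estimating the domination number.

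### 5.3 Port Numbering

Now let the initial embedding of each adjacent pair include its two port numbers.

**Theorem 5.** *With this feature, an order-$2$ GNN with $\lceil\log_2L\rceil+1$ layers can simulate any VV$_{\mathrm C}$-GNN with $L\ge1$ layers. In particular, it achieves ratio $2$ in $\log_2\Delta+O(1)$ layers, and ratio $2+\varepsilon$ in $O(\log\log\Delta)$ layers for fixed $\varepsilon>0$.*

Ports give every walk from a node its own name, so the cancellations behind Theorems 2 and 4 no longer occur.

## 6 Conclusion

We determined the depth that GNNs of every order need for vertex cover, at the optimal ratio and at all larger constant ratios. Higher order alone saves at most a constant factor. Combined with a port numbering, it saves an exponential factor.

Our lower bounds do not cover random features, identifiers, or eigenvector encodings. The optimal depth of higher-order GNNs for ratio $2+\varepsilon$, when $\varepsilon$ decreases rapidly with $\Delta$, remains open.

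## A Proofs

Throughout, $\ell=2^qR$. A *multigraph* is a possibly infinite node set with a symmetric nonnegative integer matrix $A$ whose row sums, the degrees, are at most $\Delta$. The entry $A(v,v)$ is the number of loops at $v$, so a loop adds one to the degree. Neighbors and walks are counted with multiplicity.

A *covering map* $f$ sends $\mathcal N(v)$ onto $\mathcal N(f(v))$ as multisets. Each $\kappa_i$ takes finitely many values, depends on a ball of bounded radius, and is preserved by covering maps. Also, $\kappa_{i+1}$ determines $\kappa_i$.

**Lemma 6.** *Every finite multigraph has a finite simple cover of girth greater than $\ell$ whose fibers all have the same size.*

*Proof.* This is standard. Pass to the bipartite double cover, which has no loops. Free groups are residually finite, so there is a finite group $\Gamma$ with an element $\gamma_e$ for each edge such that no nonempty reduced word of length at most $\ell$ in these elements is trivial. For each edge $e$ from a left node $u$ to a right node $v$, and each $\gamma\in\Gamma$, join $(u,\gamma)$ to $(v,\gamma\gamma_e)$. ∎

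**Lemma 7.** *Let $c$ label the nodes of a multigraph with values of $\kappa_i$. Suppose that every star $\mathrm{st}\,c(v)$ is the $\kappa_i$-star of some node in some multigraph. Then $c=\kappa_i$.*

*Proof.* Consider the sequence of colorings

$$\kappa_0,\ \mathrm{st}\,\kappa_0,\ \mathrm{wk}_1\mathrm{st}\,\kappa_0,\ \dots,\ \mathrm{wk}_\ell\,\mathrm{st}\,\kappa_0=\kappa_1,\ \mathrm{st}\,\kappa_1,\ \dots,\ \kappa_i .$$

Each member is a fixed function of $\kappa_i$, so $c$ proposes a value for it. Each member after the first is also a fixed function of the star of its predecessor. By hypothesis, the proposed values obey these same rules. They are therefore correct, by induction along the sequence. ∎

### Proof of Theorem 1

**Counting paths.** Let $P(v;c_0\dots c_j)$ count the non-backtracking walks from $v$ with $\kappa_i$-colors $c_0,\dots,c_j$. It is zero unless $\kappa_i(v)=c_0$. In that case, for $j\ge2$,

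$$P(v;c_0\dots c_j)=\sum_{u\in\mathcal N(v)}P(u;c_1\dots c_j)-\big(\deg_{c_1}(v)-[j\ge3,\ c_3=c_1]\big)P(v;c_2\dots c_j).$$

Here $\deg_{c_1}(v)$ counts the neighbors of color $c_1$, and the bracket is an indicator. The second term removes the walks that return to $v$ at step two.

For $j\le1$, $P$ is a function of the star of $v$. By induction, $P(v;c_0\dots c_j)$ is a fixed linear combination of counts of walks of length at most $j$ with prescribed sequences of stars. Since the girth exceeds $\ell$, we obtain:

(P) The color $\kappa_{i+1}(v)$ determines the number of paths from $v$ of length at most $\ell$ with each sequence of $\kappa_i$-colors.

**The invariant.** Call a subgraph $S$ *$m$-closed* if it contains every path of length at most $m$ whose ends lie in $S$. We prove the following by induction on $i\le q$.

> Let $S\subseteq G$ and $S'\subseteq H$ be $2^iR$-closed, and let $\varphi:S\to S'$ be an isomorphism preserving $\kappa_i$. Then $(G,\bar u)\equiv_i(H,\varphi(\bar u))$ for every tuple $\bar u$ in $S$.

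The theorem is the case where $S$ is empty or a single node. For $i=0$, distances up to $R$ are realized inside $S$ and $S'$, so the claim holds.

Let $i\ge1$ and $m=2^{i-1}R$. A *spur* is a path of length between $1$ and $m$ that meets $S$ exactly in its first node. Distinct spurs have distinct last nodes. Otherwise their union would contain a cycle of length at most $2m$ or a path violating $2m$-closedness. Thus the spurs correspond bijectively to the nodes at distance $1,\dots,m$ from $S$.

Every path of length at most $m$ from a node $x\in S$ consists of a path in $S$, possibly followed by a spur. By (P) and induction on length, $x$ and $\varphi(x)$ start equally many spurs with each sequence of $\kappa_{i-1}$-colors. Match these spurs.

Let $h$ agree with $\varphi$ on $S$ and send the last node of each spur to that of its partner. Since the color counts agree, $h$ extends to a bijection $V(G)\to V(H)$ preserving $\kappa_{i-1}$.

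Given $w\in V(G)$, enlarge $S$ as follows. If $w\in S$, add nothing. If $w$ ends a spur, add that spur. Otherwise add $w$ as an isolated node. Enlarge $S'$ likewise using $h(w)$. Then $\varphi$ extends to an isomorphism that preserves $\kappa_{i-1}$ and sends $w$ to $h(w)$.

It remains to check that the enlarged subgraphs are $m$-closed. A violation would give a path of length at most $m$ that meets the enlarged subgraph exactly in its two ends. There are four cases.

- Both ends lie in $S$. This contradicts closedness.
- One end is the new isolated node. This contradicts its distance from $S$.
- Both ends lie on the new spur. This gives a cycle of length at most $2m$.
- One end is a new node of the spur, and the other lies in $S$ off the spur. Following the spur back to $S$ gives a path violating $2m$-closedness.

The induction hypothesis now gives $(G,\bar u,w)\equiv_{i-1}(H,\varphi(\bar u),h(w))$. ∎

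### Proof of Theorem 2

An *$(i,d)$-instance* is a bipartite graph in $\mathcal F(\Delta)$, with sides of different sizes, in which every node has at least $d$ neighbors of its own $\kappa_i$-color.

**Lemma 8.** *Suppose that no $(i,d)$-instance exists. Then there is a symmetric real function $Y$ on pairs of $\kappa_i$-colors such that*

$$\sum_{u\in\mathcal N(v)}Y(\kappa_i(v),\kappa_i(u))=1\tag{1}$$

*at every node of every multigraph that has at least $d$ loops at each node.*

*Proof.* Let $\Sigma$ be the finite set of $\kappa_i$-stars that occur in such multigraphs. Each of them occurs in a finite one, as we see by restricting to a large ball. Condition (1) is a linear system with one equation for each star $(c,M)\in\Sigma$.

For $\mu:\Sigma\to\mathbb Z$, put

$$f_\mu(c,c')=\sum_{M:\,(c,M)\in\Sigma}\mu(c,M)\,M(c'),$$

where $M(c')$ is the multiplicity of $c'$ in $M$. Suppose the system has no solution. Then some integer combination of its equations has left side zero and right side nonzero. That is, there is $\mu$ with

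$$\sum_{\theta\in\Sigma}\mu(\theta)\ne0,\qquad f_\mu(c,c')+f_\mu(c',c)=0\quad\text{for all }c,c'.$$

By taking disjoint unions, choose a finite multigraph with at least $d$ loops at each node in which every star $\theta\in\Sigma$ occurs $\nu(\theta)\ge|\mu(\theta)|$ times. The function $f_\nu$ counts ordered adjacent pairs, so it is symmetric.

For each $\theta=(c,M)$, create $(\nu+\mu)(\theta)$ left nodes and $(\nu-\mu)(\theta)$ right nodes. Label each of them $c$, and give it $M(c')$ half-edges that request the label $c'$. Since

$$f_{\nu+\mu}(c,c')=f_{\nu-\mu}(c',c),$$

the half-edges can be paired from left to right so that every request is met.

By Lemma 7, the labels are the true $\kappa_i$-colors. Every star in $\Sigma$ has $M(c)\ge d$, and the sizes of the sides differ by $2\sum_\theta\mu(\theta)\ne0$. The cover from Lemma 6, with the inherited bipartition, is an $(i,d)$-instance. This is a contradiction. ∎

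**Lemma 9.** *Let $d\ge1$. If an $(i,d+12)$-instance exists, then an $(i+1,d)$-instance exists.*

*Proof.* Let $B$ be an $(i,d+12)$-instance. Suppose that no $(i+1,d)$-instance exists, and let $Y$ be the function that Lemma 8 gives for $\kappa_{i+1}$.

**Step 1: Assemblies.** Call an edge of $B$ a *twin edge* if its ends have the same $\kappa_i$-color. For a node $a$ of $B$, let $t(a)\ge d+12$ be its number of twin edges, and let $s(a)=\pm1$ indicate its side. Form $B^\circ$ by deleting all twin edges and putting $t(a)-12$ loops at each node $a$.

Order each $\kappa_i$-class of $B$ cyclically, and write $a+j$ for the node $j$ steps after $a$. A *letter* is a pair $\sigma=(a,j)$ with $j\in\{-1,0,1\}$. Its *reverse* is $\bar\sigma=(a+j,-j)$.

An *assembly* consists of disjoint copies of $B^\circ$, called *blocks*, and edges between blocks, called *links*. There are exactly twelve links at every node. A link carries a letter $(a,j)$ at one end and the reverse letter at the other. It joins the copy of $a$ in the first block to the copy of $a+j$ in the second.

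An assembly has degrees at most $\Delta$ and at least $d$ loops at every node, so (1) holds in it. By Lemma 7, each copy of $a$ has the same $\kappa_i$-star as $a$ has in $B$.

**Step 2: Signals.** For a block $X$, define an integer vector $b_X$, indexed by letters, by

$$b_X(\sigma)=(\text{number of links with letter }\sigma\text{ at }X)-4.$$

The *signal* $g_X$ assigns such a vector to every word of letters:

$$g_X(\emptyset)=b_X,\qquad g_X(\sigma w)=\sum_{X'}g_{X'}(w).\tag{2}$$

The sum is over the blocks reached from $X$ by $\sigma$-links, with multiplicity.

Let $n_X(w)$ count the walks from $X$, in the graph of blocks, that spell $w$. Then $g_X(w)$ is the sum of the vectors $b$ at the ends of these walks. Therefore

$$n_X(\emptyset)=1,\qquad n_X(w\sigma)=4\,n_X(w)+g_X(w)(\sigma).$$

A walk in the assembly from the copy of $a$ in $X$ consists of a walk of blocks, together with walks inside $B^\circ$ before, between, and after its links. The choices for the inner walks, and the resulting sequences of nodes of $B$, depend only on $a$ and the word spelled.

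By Step 1, the $\kappa_{i+1}$-color of this copy is therefore a function $\kappa(a,g_X)$. It depends only on the values of $g_X$ on words shorter than $\ell$.

For $\sigma=(a,j)$ and signals $g,h$, put

$$Y_\sigma(g,h)=Y\big(\kappa(a,g),\kappa(a+j,h)\big).$$

Then $Y_\sigma(g,h)=Y_{\bar\sigma}(h,g)$. A loop at $a$ in a block with signal $g$ has weight $Y_{(a,0)}(g,g)$.

**Step 3: Every small signal occurs.** Let $D$ be the set of vectors $b$ with entries in $\{-1,0,1\}$ such that $\sum_jb(a,j)=0$ for every $a$. Let $Z$ be the set of all functions from words to $D$. It contains $0$, and it is closed under negation and under the shifts $g^\sigma(w)=g(\sigma w)$.

A *plan* for $g\in Z$ gives, for every letter $\sigma$, a list $\Lambda_\sigma$ of $4+g(\emptyset)(\sigma)$ members of $Z$ whose sum is $g^\sigma$. Every list has at least three entries. So for any $h\in Z$ we may use the list

$$\Lambda_\sigma=(h,\,-h,\,g^\sigma,\,0,\dots,0).\tag{3}$$

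In particular, every $g\in Z$ has a plan that contains any prescribed $h\in Z$ in any prescribed list.

We claim that every plan is realized in an assembly. Start with a block tagged $g$. For every entry $h$ of every list $\Lambda_\sigma$, attach a new block tagged $h$ by a $\sigma$-link. For that block, choose a plan for $h$ with $g$ in its $\bar\sigma$-list. The parent accounts for this entry, and we attach new blocks for all other entries. Continue indefinitely.

By the definition of $D$, each node receives twelve links. The tags satisfy (2), so they equal the signals, by induction on word length. This proves the claim. In particular, $Y_\sigma$ is defined on all of $Z\times Z$.

Now multiply (1) at the copy of $a$ in the first block by $s(a)$, and sum over $a$. The non-loop edges of $B^\circ$ join opposite sides, so they cancel. For every $g\in Z$ and every plan for $g$, we obtain

$$\sum_{\sigma=(a,j)}s(a)\sum_{h\in\Lambda_\sigma}Y_\sigma(g,h)+\sum_as(a)\,(t(a)-12)\,Y_{(a,0)}(g,g)=\sum_as(a).\tag{4}$$

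**Step 4: The weights ignore the signals.** Let $g|_r$ be $g$ with its values on words of length at least $r$ replaced by zero. We show by downward induction on $r$ that

$$Y_\sigma(g,h)=Y_\sigma(g|_r,h|_r)\qquad\text{for all }\sigma\text{ and all }g,h\in Z.\tag{5}$$

Step 2 gives the case $r=\ell$. Assume (5) for $r+1$, and fix $\sigma,g,h$. Put $g_1=g|_{r+1}$, and take a plan for $g_1$ whose $\sigma$-list is

$$(h|_r,\ -h|_r,\ g_1^\sigma,\ 0,\dots,0).$$

Replace the first entry by $h|_{r+1}$, and leave all other entries of all lists unchanged. The result is a plan for the function $g_2$ defined by $g_2(\sigma w)=h(w)$ for $|w|=r$, and by $g_2=g_1$ elsewhere. Note that $g_2\in Z$ and $g_2|_{r+1}=g_1$.

Compare (4) for these two plans. By the induction hypothesis, replacing $g_1$ with $g_2$ changes no term. The two equations thus differ only in the term of the replaced entry, and so

$$Y_\sigma(g_1,h|_{r+1})=Y_\sigma(g_1,h|_r).$$

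By the induction hypothesis again, this says $Y_\sigma(g,h)=Y_\sigma(g,h|_r)$. The symmetry $Y_\sigma(g,h)=Y_{\bar\sigma}(h,g)$ lets us truncate the first argument as well. This proves (5) for $r$.

At $r=0$, we conclude that each $Y_\sigma$ is a constant.

**Step 5: Contradiction.** Equation (4) now says that, for every $b\in D$,

$$\sum_{\sigma=(a,j)}s(a)\,(4+b(\sigma))\,Y_\sigma+\sum_as(a)\,(t(a)-12)\,Y_{(a,0)}=\sum_as(a).$$

Compare $b=0$ with the vector that is $1$ at $(a,j)$, $-1$ at $(a,j')$, and zero elsewhere. This shows that $Y_{(a,j)}$ does not depend on $j$. Call its value $y_a$.

Since $Y_{(a,1)}=Y_{(a+1,-1)}$, the value $y_a$ is constant on each $\kappa_i$-class. Taking $b=0$ gives

$$\sum_as(a)\,t(a)\,y_a=\sum_as(a).$$

The left side is zero, because every twin edge of $B$ joins opposite sides within one class. The right side is nonzero, because the sides of $B$ have different sizes. ∎

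The graph $K_{\Delta,\Delta-1}$ is a $(0,\Delta-1)$-instance. Since $\Delta-1\ge12q+1$, applying Lemma 9 $q$ times gives a $(q,1)$-instance. Its cover $G$ from Lemma 6 is a $(q,1)$-instance of girth greater than $\ell$. Theorem 1 with $H=G$ completes the proof of Theorem 2. ∎

### Proof of Theorem 4

As in [14], we hide an imbalance behind nodes of increasing degree. Here the padding must also defeat all walk counts. We arrange this by making the span of the constant function and the degree function invariant under the adjacency matrix, as in graphs with two main eigenvalues [11].

**Construction.** Let $M=10\alpha q$ and $T=2q$, and let $H_0$ be the star $K_{1,M}$. Given $H_{t-1}$, let $\phi$ be its degree function and $N$ its number of nodes. Put

$$\Phi=\sum_v\phi(v),\qquad C=3\max_v\phi(v),\qquad K=2NC-5\Phi>0.$$

Form $H_t$ by adding two nodes $x_t,y_t$ with the following multiplicities, where $v$ ranges over the old nodes:

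$$A(v,x_t)=C-2\phi(v),\qquad A(v,y_t)=\phi(v),$$

$$A(x_t,x_t)=C,\qquad A(x_t,y_t)=2K+C,\qquad A(y_t,y_t)=3K+2C.$$

Let $\psi_t$ equal $1$ at $x_t$, $2$ at $y_t$, and $0$ elsewhere. In $H_t$ we have the following values.

| | old nodes | $x_t$ | $y_t$ |
|---|---|---|---|
| $A\mathbf 1$ | $C$ | $NC-2\Phi+2K+2C$ | $\Phi+5K+3C$ |
| $A\psi_t$ | $C$ | $4K+3C$ | $8K+5C$ |

Both rows are arithmetic progressions. Hence both functions lie in the span of $\mathbf 1$ and $\psi_t$.

The maximum degree of $H_t$ is at most $11NC=33N\max_v\phi(v)$, and $N\le M+1+4q\le15\alpha q$. So $H_T$ has maximum degree at most $(500\alpha q)^{2q+1}$.

**Colors.** Now work in $H_T$, and let $V_t$ be the node set of $H_t$. For $t\ge1$, let $F_t$ be the space of functions whose restriction to $V_t$ lies in the span of $\mathbf 1$ and $\psi_t$.

This space is closed under multiplication by functions that are constant on $V_t$. It is also closed under $A$. Indeed, it is spanned by $\mathbf 1_{V_t}$, $\psi_t$, and the indicators of $x_s,y_s$ for $s>t$. The table handles the first two. On $V_t$, the columns of $x_s$ and $y_s$ are affine functions of the degree in $H_{s-1}$. That degree is affine in $\psi_t$ if $s=t+1$, and constant on $V_t$ if $s>t+1$.

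Consequently, if a coloring $c$ is constant on $V_t$, then the number of walks with any given color sequence, as a function of the starting node, belongs to $F_t$. Every function in $F_t$ is constant on $V_{t-1}$. Thus $\mathrm{st}\,c$ and $\mathrm{wk}_\ell\,c$ are constant on $V_{t-1}$.

It follows that $\kappa_i$ is constant on $V_{T-2i}$. In particular, $\kappa_q$ is constant on $V_0$.

**The two graphs.** Form $H'$ from $H_T$ by replacing each edge of the original star with one loop at each of its ends. By Lemma 7, this preserves all $\kappa_q$-colors.

Let $G$ and $G'$ be covers of $H_T$ and $H'$ from Lemma 6. By taking disjoint copies, we may assume that all their fibers have the same size $m$. Theorem 1 gives $G\equiv_qG'$.

The nodes of $G$ that do not lie over leaves of $H_0$ form a vertex cover. So $\mathrm{vc}(G)\le(4q+1)m\le5qm$.

Each of the $Mm=10\alpha qm$ nodes over the leaves has a neighbor over the center. By Theorem 1, the two are related by $\equiv_q$. This proves part 1.

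In $G'$, the nodes over the leaves induce a perfect matching with $5\alpha qm$ edges. This proves part 2. ∎

### Proof of Theorem 5

The *trace* of a walk lists the degrees of its nodes and both port numbers of each of its edges. After $t$ layers, let the pair $(u,v)$ store the set of traces of all walks from $u$ to $v$ of length at most $2^t$.

The initial features give this set for $t=0$. A layer obtains the next set by concatenating the traces stored at $(u,w)$ and $(w,v)$, and taking the union over $w$.

After $\lceil\log_2L\rceil$ layers, one more layer collects at $(v,v)$ the traces of all walks of length at most $L$ from $v$. Distinct walks from $v$ have distinct traces. This set therefore determines the port-labeled computation tree of depth $L$ at $v$, and hence the output of the VV$_{\mathrm C}$-GNN.

Applying the simulation to Theorem 3 and to the algorithm of [5] gives the stated depths. ∎

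## B How to Calculate a Maximal Fractional Matching without Ports

This appendix proves Theorem 3. We compute nonnegative edge weights with sum at most $1$ at each node. The *residual* of a node is $1$ minus this sum, and the node is *saturated* if its residual is zero. Once every edge has a saturated end, the saturated nodes form a $2$-approximate vertex cover [4].

Every node broadcasts its whole history. All edge data below are determined by the histories of the two ends, so each round is one MB-GNN layer.

**Phase 1: Saturate or color.** This is a variant of the first phase of [2]. Let $G_0=G$, and let $d_t(v)$ be the degree of $v$ in $G_t$. Let $G_{t+1}$ consist of the edges of $G_t$ whose ends have equal $d_t$.

Start with residuals $r_0(v)=1$. In round $t=0,\dots,\Delta-1$, add $r_t(v)/d_t(v)$ to each edge of $G_{t+1}$ at $v$. If $d_t(v)>0$, the new residual is

$$r_{t+1}(v)=r_t(v)\big(1-d_{t+1}(v)/d_t(v)\big).$$

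Thus $r_t(v)$ depends only on $d_0(v),\dots,d_t(v)$, and the two ends of an edge of $G_{t+1}$ agree on its increment.

If $v$ has an edge in $G_\Delta$, then $\Delta\ge d_0(v)\ge\dots\ge d_\Delta(v)\ge1$. Two consecutive terms are equal, so $v$ is saturated. Hence the sequences $(d_0,\dots,d_{\Delta-1})$ properly color the unsaturated nodes, using $O(\Delta\log\Delta)$ bits.

**A bipartite subroutine.** Consider a subgraph of degree at most $d$ with a known bipartition. Each left node offers its residual in equal shares to its unsaturated neighbors. Each right node accepts the same fraction of all its offers, taking the largest feasible fraction up to $1$.

A left node that makes offers either becomes saturated or loses an unsaturated neighbor. After $d$ repetitions, every edge of the subgraph has a saturated end.

**A coloring subroutine.** We use the polynomial color reduction of Linial [16] and Kuhn [13]. Consider a subgraph of degree at most $d$ whose colors have $p>64$ bits. Let $j=2\lceil\log_2p\rceil$, and read each color as a polynomial of degree less than $p$ over the field with $2^j$ elements.

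A node with polynomial $f$ chooses a point $x$ at which $f$ agrees with the fewest differently colored neighbors. Its new color is $(x,f(x))$. By averaging over $x$, it gains at most $dp/2^j\le d/p$ monochromatic edges. The new colors have $2j\le p/2$ bits.

Start from the proper coloring of Phase 1 and repeat. After $O(\log\Delta)$ rounds, the colors have at most $64$ bits. Summing the geometric series, each node has at most $2d/65<d/2$ monochromatic edges.

**Phase 2: Halve the degree.** Start with the edges between unsaturated nodes and the degree bound $d=\Delta$. Run the coloring subroutine. Split the bichromatic edges into $64$ bipartite subgraphs according to the first bit in which their ends differ, and run the bipartite subroutine on each in turn.

The monochromatic edges form a subgraph of degree at most $d/2$. Repeat on this subgraph, starting again from the coloring of Phase 1.

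When no edges remain, every edge of $G$ has a saturated end. The total number of rounds is

$$O(\Delta)+\sum_{i=0}^{\lfloor\log_2\Delta\rfloor}O(\Delta/2^i+\log\Delta)=O(\Delta).\qquad∎$$
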